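\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbf{F}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\DeclareMathOperator{\dist}{dist}

\title{Learning all solutions of generic analytic parametric systems across bifurcations: sharp dimension-independent exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural networks approximate analytic parametric problems at rates that do not depend on the number of parameters. This theory needs a solution that is holomorphic in the parameters, so it stops at the first bifurcation. In this paper, we determine the rates across bifurcations. Our systems have finitely many unknowns in a box, no solutions on its boundary, and infinitely many parameters, the $j$-th of which enters analytically with weight $j^{-\beta}$, $\beta>1$. We assume versality, a generic condition that does not limit the corank or codimension of the singularities. Then, for every $\varepsilon>0$, a ReLU network of size $K$ outputs a short list that approximates every real solution with $L^q$ error $O(K^{-(\beta-1/2)\theta(q)+\varepsilon})$, where
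$\theta(q)=\frac1q\min_{k\in\mathbb N}\big(\frac{q-1}{k}+\frac{k+1}{2}\big)$ and $1\le q<\infty$.
The number of solutions is correct outside a set of measure $O(K^{-(\beta-1/2)+\varepsilon})$. The same rates are reached without knowing the equations, from $K$ accurate random solutions on a slightly larger parameter box. Every well-conditioned solution must be observable, but data may be absent from a shrinking neighborhood of the singular solutions. These exponents are optimal. In particular, bifurcations leave the exponent unchanged exactly when $q\le2$.
\end{abstract}

\noindent\textbf{Keywords:} neural networks $\cdot$ nonlinear parametric systems $\cdot$ bifurcations $\cdot$ curse of dimensionality

\section{Introduction}
Steady states of models in biology, physics and engineering solve nonlinear equations that depend on parameters. One wants to know how many solutions there are, where they lie, and where their number changes. When a parameter is a spatially varying coefficient or source, the parameter space is infinite dimensional. The basic question is then whether the solution structure can be represented and learned at a cost polynomial in the inverse error.

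Classical methods work at a point or along a curve. {\em Deflation} \cite{LVZ} refines one singular solution, and {\em continuation} \cite{AG} follows a branch along a path of parameters. Neither gives a description of the solutions over a high dimensional box.

Neural networks have been proposed for this purpose. Bernal et al.\ \cite{Bernal} classify parameters by the number of real solutions. Hao and Zheng \cite{HZ} fit a branch by an equation-driven network and then search it for singular points. Their bound for width $O(N)$, depth $O(L)$ and $d$ parameters is the modulus of continuity of the branch at scale $(N^2L^2\log N)^{-1/d}$, whose exponent vanishes as $d$ grows. They also raise the problem of data that are incomplete near bifurcations. Later work includes surrogates for bifurcating flows \cite{Pichi}, architectures for multiple solutions \cite{ZCLT,JL}, and representation or approximation theorems for semialgebraic and definable maps in a fixed dimension \cite{MLH,KP}.

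A separate theory handles infinitely many parameters. If the solution is holomorphic in them, sparse polynomials and ReLU networks converge at algebraic rates \cite{CDS,CCS,SZ}. When the $j$-th parameter has weight $j^{-\beta}$, the best $L^2$ exponent for recovery from samples is $\beta-\frac12$ \cite{ADM}. At a bifurcation the solution is neither single valued nor Lipschitz, and these results do not apply.

We prove that, for generic analytic systems with bifurcations, the optimal $L^q$ exponent is $(\beta-\frac12)\theta(q)$, where
\begin{equation}\label{theta}
\theta(q)=\min_{k=1,2,\dots}\theta_k(q),\qquad \theta_k(q)=\frac1q\Big(\frac{q-1}{k}+\frac{k+1}{2}\Big).
\end{equation}
This holds for the network size and, under the sampling assumption of Section 2, for the number of samples. The factor $\theta$ does not depend on the number of unknowns. It equals $1$ for $q\le2$. It is set by folds for $2\le q\le4$, by cusps for $4\le q\le7$, by swallowtails for $7\le q\le11$, and so on. The regions with a given number of solutions, which the bifurcation set separates, are recovered in measure with the full exponent $\beta-\frac12$.

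The proof has two main parts. The first is a tail bound for the sensitivity of solutions that needs no classification of singularities. It uses tube volumes as in quantitative transversality \cite{YC}, and Newton interpolation polynomials as in \cite{KH}. A similar competition among catastrophes governs Berry's twinkling exponents \cite{Berry}. The second part recovers, by linear regression, equations that are equivalent to the unknown ones up to a small error. Fitting an implicit relation is an established idea \cite{DT,Livni,Marx}. What we add is the sharp rate, including near singular solutions where there are no data.

Section 2 gives the setting and the learning algorithm, and Section 3 proves convergence. Section 4 contains the lower bounds and a boundary value problem. Section 5 concludes.

\section{Parametric systems and learning algorithms}
We consider $n$ real equations
\begin{equation}\label{sys}
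\F(\bu,\bp)=\mathbf 0,\qquad \bu\in U=[-1,1]^n,\quad \bp\in Y=[-1,1]^{\mathbb N},
\end{equation}
and write $S(\bp)$ for the set of solutions in $U$. Let $\bz=(z_1,z_2,\dots)=(\bu,\bp)$. Throughout we assume the following.
\begin{itemize}
\item[(A)] For some $\beta>1$ and $\rho>0$, the map $\F$ extends to a bounded holomorphic map on
$\mathcal O=\{\bz:\sum_j j^{-\beta}\dist(z_j,[-1,1])<\rho\}$, an open set in a weighted complex $\ell^1$ space. Moreover $\F\ne\mathbf0$ on $\partial U\times Y$.
\end{itemize}
This is the usual holomorphy condition \cite{CCS}, imposed on the equations instead of the solution. Let $\mu$ be the uniform product probability on $Y$. Data come from $Y$, and errors are measured on a slightly smaller box
\[
P=\prod_j[-r_j,r_j],\qquad 0<r_j<1,\qquad \prod_jr_j>0 .
\]

We call $\F$ {\em regular} if, at every zero in $U\times P$, the derivatives $\partial\F/\partial z_j$ span $\R^n$, and the zero is a limit of zeros in $U\times Y$ with $\det\F_\bu\ne0$.

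Let $\mathcal J_k$ be the space of polynomial maps $\R^n\to\R^n$ of degree less than $k$. We call $\F$ {\em versal} if, for every zero $(\bu_0,\bp_0)\in U\times P$ and every $k$, the Taylor polynomials of degree less than $k$ at $\bu_0$ of the maps
\begin{equation}\label{versal}
\F_\bu(\bu,\bp_0)\,\xi(\bu)+B(\bu)\,\F(\bu,\bp_0)+\sum_j\dot p_j\,\F_{p_j}(\bu,\bp_0)
\end{equation}
fill $\mathcal J_k$. Here $\xi$ is a polynomial vector field, $B$ is a polynomial matrix, and the sum is finite. This is infinitesimal contact versality \cite{Martinet}, order by order. It is automatic at a nonsingular solution. At a fold it says that some $\F_{p_j}$ is outside the range of $\F_\bu$.

Our ReLU networks read finitely many coordinates of $\bp$ and output $M$ points of $U$, each with a flag. The points with flag $1$ form the list $\widehat S(\bp)$. The {\em size} of a network is its number of nonzero weights. The errors are
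\[
\E(\bp)=\sup_{\bu\in S(\bp)}\min\{1,\dist(\bu,\widehat S(\bp))\},\qquad
\E_\#=\mu\{\bp\in P:\#\widehat S(\bp)\ne\#S(\bp)\},
\]
with $\E(\bp)=0$ if $S(\bp)$ is empty. We write $\|\cdot\|_q$ for the norm of $L^q(P,\mu)$.

The data are $K$ solutions without branch labels.
\begin{itemize}
\item[(D)] The points $(\bu^l,\bp^l)$, $1\le l\le K$, are independent zeros of $\F$ with a common law $\tilde\mu$, which may depend on $K$. For every $\eta>0$ there is $c_\eta>0$ such that, for all large $K$ and all Borel sets $E$,
\[
\tilde\mu(E)\ge c_\eta\int_Y\#\{\bu\in S(\bp):(\bu,\bp)\in E,\ |\det\F_\bu(\bu,\bp)|\ge\eta\}\,d\mu(\bp).
\]
We observe $\bp^l$ and a point $\tilde\bu^l\in U$ with $|\tilde\bu^l-\bu^l|\le K^{-(\beta-1/2)}$.
\end{itemize}
For example, one may draw $\bp$ from $\mu$, run Newton's method from a uniform initial guess, and keep the runs that converge in $U$. One may also discard all solutions with $|\det\F_\bu|<\eta_K$, where $\eta_K\to0$ arbitrarily slowly.

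Next we define the regression space. Fix $0<\alpha<\alpha_1<\beta-\frac12$ with $\alpha_1>\frac12$, and put
\[
s=\frac1{\alpha_1+1/2}\in\Big(\frac1\beta,1\Big),\qquad \varrho_0=1+\frac{\rho}{3\sum_jj^{-\beta}},\qquad d_j=\frac{17j^{-\beta}}\rho .
\]
Choose $J_0$ with $\sum_{j>J_0}d_j^s\le\frac12$. Split each finitely supported multi-index $\nu$ into its first $J_0$ entries $\nu'$ and the rest $\nu''$. Following \cite{CDS,CCS}, set
\[
b_\nu=\varrho_0^{-|\nu'|}\,\frac{|\nu''|!}{\nu''!}\,d^{\nu''}.
\]
Let $T_\nu(\bz)=\prod_jT_{\nu_j}(z_j)$ be the Chebyshev products. Let $H$ be the real Hilbert space with orthonormal basis $b_\nu^{1-s/2}T_\nu$, listed as $\phi_1,\phi_2,\dots$ in order of decreasing $b_\nu$. With $\lambda=K^{-\alpha_1}$ and $R=\lceil\log K\rceil$, we compute
\begin{equation}\label{ridge}
G_i=\mathop{\arg\min}_{g\in H}\ \|g-\phi_i\|_H^2+\lambda^{-2}\|g\|_K^2\quad(1\le i\le R),\qquad
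\|g\|_K^2=\frac1K\sum_{l=1}^Kg(\tilde\bu^l,\bp^l)^2 .
\end{equation}
Each problem is a $K\times K$ linear system in the kernel of $H$. The functions $\G=(G_1,\dots,G_R)$ are the learned equations. Let $\delta$ be the power of two in $(\frac12K^{-\alpha},K^{-\alpha}]$.

\begin{algorithm}[H]
\caption{Learning the solution sets of a parametric system.}\label{alg}
\KwIn{$\beta$, $\rho$, $\alpha$, $K$, and either the data or the map $\F$.}
\KwOut{A ReLU network $\bp\mapsto\widehat S(\bp)$.}
1. Compute $\G$ from \eqref{ridge}, or put $\G=\F$ if $\F$ is known\;
2. Replace $\G$ by a sparse polynomial $\Q$\;
3. Build a network that picks a point in each connected component of $\{\bu\in U:|\Q(\bu,\bp)|\le2\delta\}$, to accuracy $\delta$\;
4. Append layers that keep a maximal $\sqrt\delta$-separated subset of these points.
\end{algorithm}

Steps 2 and 3 are specified in the proof of Theorem \ref{main}.

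\section{Convergence Analysis}
We first collect five known results. Below, $C$ and $c$ are positive constants that may depend on $\F$, $P$ and the fixed exponents, but not on $K$, $\delta$ or $t$.

\begin{lemma}\label{tools}
\begin{itemize}
\item[(a)] {\rm\cite{Wongkew}} The points of a ball of radius $r$ in $\R^n$ within distance $h$ of the zero set of a nonzero polynomial of degree at most $D$ have volume at most $C(n,D)hr^{n-1}$.
\item[(b)] {\rm\cite{BG}} If $\Gamma\subset\R^J$ is a convex body, $E\subset\Gamma$ has relative volume at least $1-\kappa$, and $Q$ is a polynomial of degree at most $D$, then $\sup_\Gamma|Q|\le T_D\big(\frac{1+\kappa^{1/J}}{1-\kappa^{1/J}}\big)\sup_E|Q|$.
\item[(c)] {\rm\cite{NSV}} For the uniform probability on a convex body of any dimension, a polynomial $Q$ of degree at most $D$, $a>0$ and $L\ge1$, we have $\Pr\{|Q|\ge(4L)^Da\}\le\Pr\{|Q|\ge a\}^L$.
\item[(d)] {\rm\cite{BBL}} For $K$ independent samples from one law, each of the following has probability at least $1-e^{-x}$. Empirical and true probabilities differ by at most $C\sqrt{(V+x)/K}$ throughout a class of VC dimension $V$. The empirical mean of $|h|$ exceeds its expectation by at most $C\tau\sqrt{(1+x)/K}$ throughout the unit ball of a separable Hilbert space in which $\sup|h|\le\tau\|h\|$.
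\item[(e)] {\rm\cite{BPR}} For fixed $n$, a point in each connected component of a set in $[-1,1]^n$ defined by rational polynomial inequalities can be approximated in time polynomial in their number, degree and bit size, and in the number of bits requested.
\end{itemize}
\end{lemma}

The next lemma adapts the coefficient estimates of \cite{CDS,CCS}.

\begin{lemma}\label{space}
The components of $\F$ belong to $H$. Moreover $\deg\phi_i\le C\log(i+1)$ and
\begin{equation}\label{tau}
\tau_m:=\Big(\sum_{i>m}\sup_{U\times Y}\phi_i^2\Big)^{1/2}\le Cm^{1/2-\alpha_1}.
\end{equation}
There are $\varrho_j>1$ with $\varrho_j\to\infty$ such that the unit ball of $H$ is a uniformly bounded family of holomorphic functions on a uniform neighborhood of $U\times Y$ in the complex Banach space $X$ with norm $\sup_j|z_j|/\varrho_j$.
\end{lemma}

\begin{proof}
Multinomial coefficients are at least $1$ and $s<1$. Hence
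\[
\sum_\nu b_\nu^s\le C\sum_{k\ge0}\Big(\sum_{j>J_0}d_j^s\Big)^k<\infty .
\]
The Bernstein ellipse with parameter $t$ lies within $t-1$ of $[-1,1]$. Take $t=\varrho_0$ for $j\le J_0$, and $t=1+\rho j^\beta\nu_j/(3|\nu''|)$ for $j$ in the support of $\nu''$. The resulting product lies in $\mathcal O$. Cauchy's estimate bounds the coefficient of $T_\nu$ in $\F$ by
\[
C\varrho_0^{-|\nu'|}\prod_{j>J_0,\ \nu_j>0}\Big(\frac{6j^{-\beta}|\nu''|}{\rho\nu_j}\Big)^{\nu_j}\le Cb_\nu ,
\]
because $k!\le k^k\le e^kk!$. So each component has squared $H$ norm at most $C\sum b_\nu^s$.

The $m$-th largest weight is at most $Cm^{-1/s}$. Thus $\tau_m^2\le Cm^{-(2-2s)/s}\sum b_\nu^s$, which is \eqref{tau}. The $i$-th largest weight is at least $ci^{-\beta}$, since the $d_j$ with $j>J_0$ are weights. Together with $b_\nu\le\varrho_0^{-|\nu'|}2^{-|\nu''|}$, this gives the degree bound.

Finally choose $\varrho_j>1$, tending to infinity, with $\varrho_j^2<\varrho_0$ for $1\le j\le J_0$ and $\sum_{j>J_0}d_j\varrho_j^2<1$. On the product of the ellipses with parameters $\varrho_j$, the series $\sum|\phi_i|^2$ is dominated by $\sum b_\nu\varrho^{2\nu}<\infty$. This product contains a uniform $X$-neighborhood of $U\times Y$, because $\inf\varrho_j>1$.
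\end{proof}

The norm of $X$ induces the product topology on the compact set $U\times Y$, and the unit ball of $H$ is uniformly Lipschitz there.

If $\F$ is regular, every zero $\bz_0\in U\times P$ has the following {\em chart}. Choose $n$ coordinates $\bw$ of $\bz$ for which $\F_\bw(\bz_0)$ is invertible. For large $J$, split the remaining coordinates into $\bx\in\R^J$ and the tail $\by=(p_j)_{j>J}$. The implicit function theorem in $X$ gives a holomorphic map $\psi$, on a ball whose radius does not depend on $J$, such that near $\bz_0$
\begin{equation}\label{chart}
\F=\mathbf0\iff\bw=\psi(\bx,\by),\qquad|\bw-\psi(\bx,\by)|\le C|\F(\bz)| .
\end{equation}
All coordinates of $\bz_0$ lie in $(-1,1)$, so we may assume that $\psi$ maps real points into $(-1,1)^n$. Given $\Lambda\ge2$, taking $J$ large puts all complex tails with $\sup_j|y_j|\le\Lambda$ inside the chart.

\begin{lemma}\label{generic}
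Versal systems are regular. They form a residual set in the closure of the real polynomial maps under the supremum norm on $\mathcal O$.
\end{lemma}

\begin{proof}
For $\zeta=(\xi,B)$ of degree less than $k$, define
\begin{equation}\label{ext}
\F^\zeta(\bv,\bp)=(I+B(\bv))\,\F(\bv+\xi(\bv),\bp).
\end{equation}
Versality says that, for some $J$, the Taylor polynomial of $\F^\zeta(\cdot,\bp)$ at $\bu_0$ is a submersion into $\mathcal J_k$ as a function of $(p_1,\dots,p_J,\zeta)$ at $(\bp_0,0)$. The case $k=1$ gives the spanning condition. By the case $k=2$, arbitrarily close values of $(\bp,\zeta)$ give value zero and an invertible derivative. Then $\bu_0+\xi(\bu_0)$ is a nonsingular zero of $\F(\cdot,\bp)$.

For fixed $k$, condition \eqref{versal} is open in $\F$ by compactness. It is also dense: to a polynomial add a small multiple of $\sum_ip_{j_i}\Q_i(\bu)$, where the $\Q_i$ form a basis of $\mathcal J_k$ and the $p_{j_i}$ are distinct unused parameters. Now intersect over $k$.
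\end{proof}

We now estimate how far a residual of size $\delta$ can move a solution. Let
\[
Z_\delta(\bp)=\{\bu\in U:|\F(\bu,\bp)|\le\delta\},
\]
and let $\omega_\delta(\bp)$ be the largest diameter of a connected component of $Z_\delta(\bp)$, or $0$ if this set is empty.

\begin{theorem}\label{sens}
Let $\delta>0$ be small. If $\F$ is regular, then $\|\omega_\delta\|_1\le C\delta$. If $\F$ is versal, then for fixed $k\ge2$, $1\le q<\infty$ and $L>0$,
\begin{gather}
\mu\{\bp\in P:\omega_\delta(\bp)>t\}\le C\delta^k\,t^{-1-k(k-1)/2}\qquad(\delta\le t\le\delta^{1/k}),\label{tail}\\
\|\omega_\delta\|_q^q\le C\delta^{q\theta(q)}\log(1/\delta),\label{moment}\\
\mu\{\bp\in P:\sigma_{\min}(\F_\bu(\bu,\bp))\le L\sqrt\delta\text{ for some }\bu\in Z_\delta(\bp)\}\le C\delta.\label{near}
\end{gather}
\end{theorem}

\begin{proof}
Any open cover of the zeros in $U\times P$ has a finite subcover, which also covers $\{|\F|\le\delta\}\cap(U\times P)$ for small $\delta$. So we may work near one zero.

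Suppose $\F$ is regular. We bound $\omega_\delta(\bp)$ by the sum of the measures of the $n$ coordinate projections of $Z_\delta(\bp)$. Fix the tail $\by$ in a chart. By \eqref{chart}, the set $\{|\F|\le\delta\}\subset\R^{n+J}$ is covered there by $C\delta^{-J}$ balls of radius $C\delta$. Its projection to $(u_i,p_1,\dots,p_J)$ therefore has volume at most $C\delta$. Integrating in $\by$ gives the first claim.

{\em Step 1: random Taylor polynomials.} Suppose $\F$ is versal, and use \eqref{ext}. Among $(p_1,\dots,p_J,\zeta)$ select $\dim\mathcal J_k$ coordinates in which the submersion has invertible derivative. Take a small product neighborhood of $(\bu_0,\bp_0,0)$. For every base point $\bv$ in it and all values of the other coordinates, the map from the selected coordinates to the Taylor coefficients at $\bv$ is injective, with Jacobian bounded below.

Now draw $(\bp,\zeta)$ uniformly from this neighborhood. At each $\bv$, the Taylor polynomial $\Q\in\mathcal J_k$ has bounded coefficients and a bounded density, uniformly in $\bv$. The substitution \eqref{ext} changes distances and residuals only by bounded factors.

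{\em Step 2: a long component meets $k$ parallel hyperplanes.} A component of diameter greater than $t$ contains, through each of its points, a connected subset of diameter between $t/2$ and $t$. Hence, for every $\zeta$, the set $\{|\F^\zeta|\le C\delta\}$ contains a connected set of diameter comparable to $t$. Some coordinate, say the first, varies on it by at least $ct$.

Take a grid of mesh $h=ct/(k+1)$, which has $O(t^{-n})$ points. In coordinates $\bx$ centered at one of these points, the connected set meets each of
\[
\Pi_i=\{\bx\in\R^n:x_1=ih,\ |\bx|\le Ct\},\qquad 0\le i<k .
\]
Since $t^k\le\delta$, the Taylor polynomial at this grid point satisfies
\begin{equation}\label{events}
\min_{\Pi_i}|\Q|\le C\delta,\qquad0\le i<k .
\end{equation}

{\em Step 3: the volume of \eqref{events}.} Write
\[
\Q(\bx)=\sum_{i<k}\mathbf c_i\prod_{0\le l<i}(x_1-lh)+\Q_*(\bx),\qquad\Q_*(x_1,0,\dots,0)=\mathbf0 .
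\]
This change of coefficients is bounded and has determinant one. The $i$-th condition in \eqref{events} involves only $\Q_*,\mathbf c_0,\dots,\mathbf c_i$. Fix all of these except $\mathbf c_i$. On $\Pi_i$ the factor multiplying $\mathbf c_i$ is $i!\,h^i$. So $\mathbf c_i$ is within $C\delta t^{-i}$ of the image of a polynomial map $\R^{n-1}\to\R^n$ of degree less than $k$.

Such an image lies in the zero set of a nonzero polynomial of degree at most $D(n,k)$, because $\binom{D+n}{n}>\binom{Dk+n-1}{n-1}$ for large $D$. By Lemma \ref{tools}(a), the admissible $\mathbf c_i$ have volume at most $C\delta t^{-i}$ for $i\ge1$. For $i=0$ we also have $|\mathbf c_0|\le Ct$, so the volume is at most $C\delta t^{n-1}$. Integrating over $\mathbf c_{k-1},\dots,\mathbf c_0,\Q_*$ in this order and summing over the grid gives
\[
Ct^{-n}\cdot\delta t^{n-1}\prod_{i=1}^{k-1}\delta t^{-i}.
\]
Step 2 applies to every $\zeta$, so Step 1 turns this into \eqref{tail}.

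{\em Step 4: the other two estimates.} On $[\delta^{1/(k-1)},\delta^{1/k}]$, the function $\delta^kt^{q-1-k(k-1)/2}$ is monotone, with endpoint values $\delta^{q\theta_{k-1}(q)}$ and $\delta^{q\theta_k(q)}$. Fix $k_0\ge2q+1$. Then $t^q\mu\{\bp\in P:\omega_\delta>t\}\le C\delta^{q\theta(q)}$ for $\delta\le t\le\delta^{1/k_0}$. For larger $t$, the measure is at most $C\delta^{(k_0+1)/2-1/k_0}\le C\delta^q$. Integrating the distribution function proves \eqref{moment}.

For \eqref{near}, take $k=2$ and a grid of mesh $t=\sqrt\delta$. At some grid point, the Taylor polynomial $\mathbf c+W\bx$ has $\sigma_{\min}(W)\le Ct$, and $\mathbf c$ is within $C\delta$ of $W\{|\bx|\le Ct\}$. These matrices have volume $O(t)$ by Lemma \ref{tools}(a) applied to the determinant. For each of them, the admissible $\mathbf c$ have volume $O(\delta t^{n-1})$. Summing over $O(t^{-n})$ grid points gives $O(\delta)$.
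\end{proof}

Next we show that the learned equations can replace the true ones. From now on $\delta$ is as in Algorithm \ref{alg}.

\begin{theorem}\label{learn}
Let $\F$ be regular, assume {\rm(D)}, and fix $A\ge1$. For large $K$, with probability at least $1-K^{-A}$, there is a set $E$ with $\mu(E)\le K^{-A}$ such that, for all $\bu\in U$ and $\bp\in P\setminus E$,
\begin{equation}\label{sandwich}
\F(\bu,\bp)=\mathbf0\ \Longrightarrow\ |\G(\bu,\bp)|\le\delta,\qquad\text{and}\qquad|\F(\bu,\bp)|\le C\big(|\G(\bu,\bp)|+\delta\big).
\end{equation}
\end{theorem}

\begin{proof}
Choose $\alpha_2\in(\alpha,\alpha_1)$ and $\gamma\in(0,\frac12)$ with $(1-\gamma)\alpha_1-\gamma/2\ge\alpha_2$. Put $\varepsilon=(\alpha_2-\alpha)/5$ and
\[
\mathcal C=\{g\in H:\|g\|_H\le1,\ \|g\|_K\le\lambda\}.
\]

{\em Step 1: smallness on most solutions.} We claim that, with probability at least $1-2\exp(-K^\gamma)$,
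\begin{equation}\label{most}
\tilde\mu\{|g|>K^{-\alpha_2}\}\le CK^{-\gamma/2}\qquad\text{for all }g\in\mathcal C .
\end{equation}
Let $m=\lceil K^{1-\gamma}\rceil$. On the closed span of $\phi_{m+1},\phi_{m+2},\dots$, the quadratic form $\int h^2d\tilde\mu$ has trace at most $\tau_m^2$. Let $V$ be spanned by its $m$ leading eigenvectors and by $\phi_1,\dots,\phi_m$. If $h\perp V$ and $\|h\|_H\le1$, then
\[
\sup|h|\le\tau_m,\qquad\|h\|_{L^2(\tilde\mu)}\le\tau_m/\sqrt m\le Cm^{-\alpha_1}.
\]
Apply Lemma \ref{tools}(d), with $x=K^\gamma$, to these $h$ and to the sets $\{|v|>\frac12K^{-\alpha_2}\}$, $v\in V$. These sets have VC dimension $O(m)$.

Write $g\in\mathcal C$ as $v+h$ with $v\in V$ and $h\perp V$. At the exact data points, the empirical mean of $|g|$ is $O(\lambda)$ by the Lipschitz bound, and that of $|h|$ is $O(m^{-\alpha_1})$. Hence that of $|v|$ is $O(m^{-\alpha_1})$. By Markov's inequality, the set $\{|v|>\frac12K^{-\alpha_2}\}$ has empirical probability $O(K^{-\gamma/2})$, and so its true probability is also $O(K^{-\gamma/2})$. Markov's inequality gives the same bound for $h$. This proves \eqref{most}.

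{\em Step 2: propagation to the singular solutions.} We claim that on the event \eqref{most}, each $g\in\mathcal C$ satisfies
\begin{equation}\label{division}
|g(\bu,\bp)|\le C|\F(\bu,\bp)|+K^{-\alpha-\varepsilon}\qquad(\bu\in U,\ \bp\in P\setminus E_g),
\end{equation}
where $\mu(E_g)\le CK^{-2A}$ and $C$ does not depend on $g$.

Put $L=4A/\gamma$, and choose $\Lambda\ge2$ with $\alpha_2\log(4L)\le\varepsilon\log\Lambda$. Take a chart \eqref{chart} that admits $|y_j|\le\Lambda$. Let $f(\bx,\by)$ and $\Delta(\bx,\by)$ be the restrictions of $g$ and $\det\F_\bu$ to $\bw=\psi(\bx,\by)$. By regularity, $\Delta$ is nonzero at some point of the chart in $U\times Y$. After increasing $J$, it stays nonzero when the tail of that point is replaced by any $\by$ with entries in $[-1,1]$.

Let $\Gamma\subset(-1,1)^J$ be a closed cube centered at the $\bx$-part of $\bz_0$, so small that the concentric polydisc of twice its radius lies in the chart. For every $\by$, the analytic function $\Delta(\cdot,\by)$ vanishes only on a null subset of $\Gamma$. Compactness of the tail cube gives
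\begin{equation}\label{thin}
\sup_\by\operatorname{vol}\{\bx\in\Gamma:|\Delta(\bx,\by)|\le\eta\}\to0\qquad(\eta\to0).
\end{equation}

There is a real polynomial $Q(\bx,\by)$ in finitely many variables with $|f-Q|\le CK^{-\alpha_2}$ for $\bx\in\Gamma$ and $y_j\in[-1,1]$, whose degrees in $\bx$ and in $\by$ are at most
\[
D_1=\lceil C\log K\rceil\qquad\text{and}\qquad D_2=\lceil\alpha_2\log K/\log\Lambda\rceil .
\]
To construct it, first set sufficiently distant coordinates of $\by$ to zero. Then truncate the homogeneous expansion in $\by$, whose term of degree $i$ is $O(\Lambda^{-i})$. Finally truncate the Taylor series in $\bx$.

Choose $\kappa>0$ so small that the factor in Lemma \ref{tools}(b) for degree $D_1$ is at most $CK^\varepsilon$. Then choose $\eta$ so that the sets in \eqref{thin} have relative volume at most $\kappa/2$. For fixed $\by$, the projection $\bx\mapsto(p_1,\dots,p_J)$ of the chart has absolute Jacobian $|\det\F_\bu|/|\det\F_\bw|$. By the area formula, (D) and \eqref{most}, the set
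\[
\{(\bx,\by):\bx\in\Gamma,\ |f|>K^{-\alpha_2},\ |\Delta|\ge\eta\}
\]
has product measure $O(K^{-\gamma/2})$. So, outside a set of $\by$ of measure $O(K^{-\gamma/2})$, we have $|f|\le K^{-\alpha_2}$ on a fraction at least $1-\kappa$ of $\Gamma$. For these $\by$, Lemma \ref{tools}(b) gives $\sup_\Gamma|Q(\cdot,\by)|\le CK^{\varepsilon-\alpha_2}$.

It remains to shrink the exceptional set. Let $I(\by)$ be the average of $Q(\cdot,\by)^2$ over $\Gamma$. This is a polynomial of degree at most $2D_2$, and $(4L)^{D_2}\le CK^\varepsilon$. By Lemma \ref{tools}(c), we have $I(\by)^{1/2}\le CK^{2\varepsilon-\alpha_2}$ outside a set of measure $(CK^{-\gamma/2})^L=O(K^{-2A})$. Expansion in Legendre polynomials gives $\sup_\Gamma|Q|\le(D_1+1)^JI^{1/2}$. Thus, for large $K$ and outside this set,
\[
\sup_{\bx\in\Gamma}|f(\bx,\by)|\le CK^{3\varepsilon-\alpha_2}\le K^{-\alpha-\varepsilon}.
\]
With \eqref{chart} and the Lipschitz bound, this proves \eqref{division} on a fixed neighborhood of $\bz_0$. Finitely many such neighborhoods cover the zeros in $U\times P$. On the rest of $U\times P$, $|\F|$ is bounded below and $g$ is bounded, so \eqref{division} holds there too.

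{\em Step 3: the learned equations control $\F$.} Let $\mathcal Tf$ be the minimizer in \eqref{ridge} with $f$ in place of $\phi_i$. The operator $\mathcal T$ is the inverse of the identity plus a positive semidefinite operator, so it is linear with norm at most $1$. Comparing the minimizer with $g=0$ and with $g=f$ gives
\[
\|\mathcal Tf\|_K\le\lambda\|f\|_H,\qquad\|\mathcal Tf\|_K\le\|f\|_K,\qquad\|f-\mathcal Tf\|_H\le\|f\|_K/\lambda .
\]
Hence $G_i\in\mathcal C$. Since $\sqrt RK^{-\alpha-\varepsilon}\le\delta$ for large $K$, \eqref{division} gives the first part of \eqref{sandwich}.

Expand each component of $\F$ as $F_j=\sum_{i\le R}c_{ji}\phi_i+f_j$, where $\|f_j\|_H\to0$ as $K\to\infty$. Put
\[
g_j=F_j-\sum_{i\le R}c_{ji}G_i=(F_j-\mathcal TF_j)+\mathcal Tf_j .
\]
By (D), $\|F_j\|_K=O(K^{-(\beta-1/2)})=o(\lambda)$. Therefore $\|g_j\|_H=o(1)$ and $\|g_j\|_K=o(\lambda)$, uniformly in the data. So $g_j$ is $o(1)$ times an element of $\mathcal C$, and \eqref{division} yields
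\[
|\F|\le C|\G|+o(1)\,(|\F|+\delta).
\]
Absorbing the term $o(1)|\F|$ gives the second part. We have removed $R+n$ sets $E_g$, of total measure at most $K^{-A}$.
\end{proof}

Combining the two theorems gives the main result.

\begin{theorem}\label{main}
Assume {\rm(A)}, and let $0<\alpha<\beta-\frac12$. Suppose that $\F$ is known or that the data satisfy {\rm(D)}. Algorithm \ref{alg} returns a ReLU network of size at most $K(\log K)^C$, with depth and list length at most $(\log K)^C$. Fix $A\ge1$ and $1\le q<\infty$. The following hold for large $K$, with probability at least $1-K^{-A}$ when data are used.
\begin{itemize}
\item[(a)] If $\F$ is versal, then
\[
\|\E\|_q\le CK^{-\alpha\theta(q)}\log K,\qquad\E_\#\le CK^{-\alpha}.
\]
\item[(b)] If $\F$ is regular and step 4 is omitted, then $\|\E\|_1\le CK^{-\alpha}$.
\end{itemize}
In both cases, outside a subset of $P$ of measure $CK^{-A}$, every listed point has residual $|\F|\le CK^{-\alpha}$.
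\end{theorem}

\begin{proof}
We may assume $A\ge q\alpha$. The relations \eqref{sandwich} hold by Theorem \ref{learn} and Lemma \ref{generic}, or trivially if $\G=\F$.

{\em Step 1: the sparse polynomial.} In each component of $\G$ keep the first $K$ basis terms. Drop those beyond index $K^{C_1}$, with $C_1$ so large that the error is $O(K^{-\alpha_1})$ by \eqref{tau}. All remaining terms have degree $O(\log K)$. The Chebyshev coefficients with index above $K$ have absolute sum at most $C\tau_K$.

Group these last terms by their multi-index in $\bu$, which gives $O(\log^nK)$ groups. Following Maurey's method \cite{Pisier}, replace the coefficient function of each group by an unbiased average of $K$ of its terms, drawn with probabilities proportional to the absolute coefficients. By Hoeffding's inequality, at each $\bp$ the error exceeds $C\tau_KK^{-1/2}\log K$ with probability at most $2\exp(-\frac12\log^2K)$.

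By Fubini's theorem, some outcome gives a polynomial $\Q$ with $K(\log K)^{O(1)}$ terms such that $\sup_\bu|\Q-\G|\le\delta/2$ outside a set of $\bp$ of measure $\exp(-c\log^2K)$. Rounding its coefficients and the parameters that it reads to $O(\log K)$ bits increases the error to at most $\delta$.

{\em Step 2: the network.} The bits of a parameter are obtained by $O(\log K)$ threshold and doubling operations. Replace the thresholds by ReLU ramps so steep that all bits are exact outside a set of measure $\exp(-\log^2K)$. From these bits, a Boolean circuit of size $K(\log K)^{O(1)}$ and depth $(\log K)^{O(1)}$ computes the coefficients of $\Q(\cdot,\bp)$.

These coefficients occupy $(\log K)^{O(1)}$ bits. By Lemma \ref{tools}(e), steps 3 and 4 of the algorithm take time $(\log K)^{O(1)}$, so they have circuits of size $(\log K)^{O(1)}$. ReLU units compute Boolean gates exactly. Clipping the output points to $U$ completes the network.

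{\em Step 3: the errors.} Discard the exceptional sets, whose total measure is $O(K^{-A})$. By \eqref{sandwich},
\[
S(\bp)\subset\{\bu\in U:|\Q(\bu,\bp)|\le2\delta\}\subset Z_{C\delta}(\bp).
\]
A segment of length $\delta$ raises the residual by $O(\delta)$. So there is $\delta'=C\delta$ such that, before step 4, all listed points lie in $Z_{\delta'}(\bp)$, and every component of $Z_{\delta'}(\bp)$ that contains a solution contains a listed point. Thus $\E\le\omega_{\delta'}$ at this stage. This proves the residual bound and, by Theorem \ref{sens}, part (b).

Now let $\F$ be versal. Let $\mathcal B$ be the set in \eqref{near} for $\delta'$ and a large constant $L$, and take $\bp\notin\mathcal B$. From any $\bu(0)\in Z_{\delta'}(\bp)$, follow the path
\[
\F(\bu(t),\bp)=(1-t)\,\F(\bu(0),\bp),\qquad0\le t\le1 .
\]
It stays in $Z_{\delta'}(\bp)$, which avoids $\partial U$ and on which $\sigma_{\min}(\F_\bu)>L\sqrt{\delta'}$. It therefore reaches a solution after length at most $\sqrt{\delta'}/L\le\sqrt\delta/4$. By Taylor's formula, distinct solutions are at least $cL\sqrt{\delta'}\ge2\sqrt\delta$ apart.

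Hence step 4 keeps exactly one point for each solution, and that point lies in the same component. So for $\bp\notin\mathcal B$ the count is correct and $\E\le\omega_{\delta'}$. For $\bp\in\mathcal B$ we still have $\E\le\omega_{\delta'}+\sqrt\delta$. Since $\mu(\mathcal B)\le C\delta$, we obtain $\E_\#\le C\delta$ and
\[
\|\E\|_q\le\|\omega_{\delta'}\|_q+C\delta^{1/2+1/q}+CK^{-A/q}.
\]
Part (a) follows from \eqref{moment}, because $\frac12+\frac1q=\theta_2(q)\ge\theta(q)$.
\end{proof}

\begin{remark}
Solution values locate bifurcations faster than labels do. For $u^2+p_1/4+c=0$, a change of $c$ by $1/K$ alters none of $K$ random labels $\#S(\bp)$ with probability bounded below. So classification from random labels cannot beat $\E_\#\asymp1/K$ in the worst case, even with one parameter. Theorem \ref{main} gives a faster rate with infinitely many parameters whenever $\beta>\frac32$.
\end{remark}

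\section{Examples and lower bounds}

\subsection{General polynomial equation}
For $k\ge1$ and $\kappa=1/(2k)$, consider
\begin{equation}\label{poly}
F(u,\bp)=u^k+\kappa\sum_{j=1}^{k-1}p_ju^{j-1}+\ell(\bp),\qquad\ell(\bp)=\sum_{j\ge k}c_jp_j .
\end{equation}
Call this system {\em admissible} if $\sup_jj^\beta|c_j|<\infty$ and $\sum_j|c_j|\le\kappa r_1/2$. It then satisfies (A). It is also versal. Indeed, at a root $u_0$ of multiplicity $l\le k$, the multiples of $F_u$ give all Taylor polynomials divisible by $(u-u_0)^{l-1}$, and the parameters give all polynomials of degree at most $k-2$.

\begin{theorem}\label{lower}
Let $1\le q<\infty$ and $\alpha>\beta-\frac12$, and allow lists of length $M=K^{o(1)}$.
\begin{itemize}
\item[(a)] There is an admissible system \eqref{poly} for which, for large $K$, every network of size at most $K$ has $\|\E\|_q>K^{-\alpha\theta(q)}$.
\item[(b)] No method that learns the coefficients $c_j$ only through the solutions at $K$ parameter values, even chosen adaptively and at random, attains $\|\E\|_q\le K^{-\alpha\theta(q)}$ with probability at least $\frac12$ for every admissible system and all $K\ge K_0(F)$.
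\end{itemize}
Both statements also hold for $\E_\#$, with the threshold $K^{-\alpha}$.
\end{theorem}

\begin{proof}
Choose $k$ attaining the minimum in \eqref{theta}. Draw the test point $\bp$ uniformly from $P$, and put $\bp'=(p_1,\dots,p_{k-1})$. In this proof let
\[
\delta=cK^{1/2-\beta}/\log K,\qquad t=\delta^{1/k},\qquad\eta=1/\log K .
\]
We first construct a $\sigma$-field $\mathcal G$ and an event $\mathcal V\in\mathcal G$ with three properties:
\begin{itemize}
\item $(\mathcal G,\ell)$ is independent of $\bp'$, and the list is determined by $\mathcal G$ and $\bp'$;
\item for every system and every training outcome, $\mathcal V$ has probability at least $c$ over the test point;
\item on $\mathcal V$, the conditional density $f$ of $\ell$ given $\mathcal G$ is log-concave with variance at least $\delta^2$, so that $\sup f\le C/\delta$.
\end{itemize}

For (a), take $c_j=cj^{-\beta}$. Let $\mathcal G$ be generated by the coordinates $p_j$, $j\ge k$, that the network reads, and let $\mathcal V$ be the whole space. At most $K$ coordinates are read. The unread part of $\ell$ is a sum of independent uniform variables with variance at least $cK^{1-2\beta}$.

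For (b), take independent centered Gaussian $c_j$ with standard deviations $s_j=cj^{-\beta}/\log(j+1)$. For small $c$, the system is admissible with probability at least $\frac12$. Reveal the values of $\ell$ at the queries, which determine the solutions there, and all $c_j$ outside the block $K<j\le3K$. If the method is undefined on its data, let it return the empty list. Let $\mathcal G$ be generated by this information, the randomness of the method, and $(p_j)_{j\ge k}$.

Conditioning on one query at a time shows that $(c_j/s_j)_{K<j\le3K}$ is a standard Gaussian on an affine subspace of dimension at least $K$. The conditional variance of $\ell(\bp)$ has mean at least $cKs_{3K}^2$ over $\bp$, and never exceeds $2Ks_K^2$. So it is at least $\delta^2$ on an event $\mathcal V$ of probability at least $c$.

Suppose $k\ge2$. Put $a_0=\kappa p_1+\ell$ and $N=2+3+\dots+k$, and let
\[
\mathcal A=\{-\delta\le a_0\le0,\ \ |\kappa p_{j+1}|\le t^{k-j}\text{ for }1\le j\le k-2\}.
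\]
For every admissible system, integration in $\bp'$ shows that $\mathcal A\cap\mathcal V$ has probability at least $ct^N$ over the test point.

On $\mathcal A$ we have $F(0,\bp)\le0<F(2t,\bp)$, so there is a root in $[0,2t]$. On this interval $|F_u|\le Ct^{k-1}$. If $\E\le\eta t/M$, the root lies in a union of $M$ intervals of length $2\eta t/M$ around the listed points. Then $a_0$ lies in a subset of $[-\delta,0]$ of measure at most $C\eta\delta$ that is determined by $\mathcal G$ and $\bp'$. Since $f$ is unimodal,
\[
\int_\R\sup_{[x-\delta,x]}f\,dx\le1+\delta\sup f\le C .
\]
Integrating over $\ell$, then $p_1$, then the rest of $\bp'$ gives
\[
\Pr\big(\mathcal A\cap\mathcal V\cap\{\E\le\eta t/M\}\big)\le C\eta t^N .
\]
By Markov's inequality, outside an event of probability $O(\sqrt\eta)$ in the system and the training, this set of test points has measure at most $\sqrt\eta\,t^N$. In case (a) there is no such exceptional event. An admissible system then has
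\begin{equation}\label{lb}
\|\E\|_q\ge c\,\frac\eta M\,t^{1+N/q}=c\,\frac\eta M\,\delta^{\theta_k(q)}=K^{-(\beta-1/2)\theta(q)-o(1)}.
\end{equation}
If $k=1$, the root is $-\ell$. Then $\Pr(\mathcal V\cap\{\E\le\eta\delta/M\})\le C\eta$, and \eqref{lb} follows with $N=0$.

This proves (a). In (b), the probability that the system is admissible and the method succeeds tends to zero. For a method as described in (b), Fatou's lemma would make its lower limit at least $\frac14$.

For $\E_\#$, take $k=2$ and fix $(p_j)_{j\ge2}$. The values of $p_1$ with two solutions form an interval of length $r_1-\ell/\kappa$. Write the measure of those with two listed points as $r_1-\hat\ell/\kappa$, where $\hat\ell$ is $\mathcal G$-measurable. The count is wrong on a set of $p_1$ of measure at least $|\ell-\hat\ell|/\kappa$. Moreover $\Pr(\mathcal V\cap\{|\ell-\hat\ell|\le\eta\delta\})\le C\eta$. The same argument now gives $\E_\#\ge c\eta\delta$.
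\end{proof}

\begin{remark}
The system $u^k+\kappa p_1+\ell(\bp)$, $k\ge2$, is regular. For it the proof applies with $N=k$ and bounds the exponent by $(\beta-\frac12)(\frac1k+\frac1q)$. As $k$ is arbitrary, Theorem \ref{main}(b) does not extend to any $q>1$ with the full exponent.
\end{remark}

\subsection{Nonlinear parametric boundary value problem}
We take the boundary value problem of \cite{HZ}, without discretization, and give it a variable coefficient and a source:
\begin{equation}\label{bvp}
u_{xx}=u^2(u^2-a)+g,\qquad u_x(0)=0,\quad u(1)=0 .
\end{equation}
Here $a=a_0+\sum_jj^{-\beta}p_{2j}\chi_j$ and $g=\sum_jj^{-\beta}p_{2j-1}\chi_j$, with $a_0\in\R$ and $\chi_j(x)=\cos((j-\frac12)\pi x)$.

Testing \eqref{bvp} with $\chi_1$ gives $\int u^4\chi_1\le C$ for every real solution. The Green's function has absolute value $1-\max(x,y)\le\chi_1(y)$, so $\sup|u|\le C$. Normalize the $\chi_j$ in the space $\{u\in H^1:u(1)=0\}$ with norm $\|u_x\|_{L^2}$. The coordinates of all real solutions then satisfy $|u_j|<C/j$, and this box is bounded in $H^1$.

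Write \eqref{bvp} as $u=\Phi(u,\bp)$ by inverting $\partial_x^2$. On any fixed complex ball, the part of $\Phi$ beyond the first $n$ coordinates has norm and Lipschitz constant $O(1/n)$. For large $n$, the contraction principle therefore expresses the higher coordinates as a bounded holomorphic function of $\bu=(u_1,\dots,u_n)$ and $\bp$. After rescaling the box, the remaining $n$ equations satisfy (A). Their zeros correspond exactly to the real solutions of \eqref{bvp}.

This reduced system is regular. The linearization $\mathcal L=\partial_x^2-4u^3+2au$ is self-adjoint, and at a singular solution its kernel is spanned by one function $v$. Some $\chi_j$ is not orthogonal to $v$, which gives the spanning condition.

Tangent vectors to the solution manifold satisfy $\mathcal L\dot u=\dot g-\dot au^2$. Along them, the zero eigenvalue has derivative proportional to
\[
\int_0^1v^2\big[(12u^2-2a)\dot u-2\dot au\big]\,dx .
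\]
We have $u\not\equiv0$, since $\mathcal L$ is singular, and $v$ has isolated zeros. So we can choose $\dot a=\chi_j$ with $\int v^2u\dot a\ne0$. Next choose a finite cosine sum $\dot g$ such that $\dot g-\dot au^2$ is orthogonal to $v$ and small in $L^2$. Then $\dot u$ can be taken small, and the derivative is nonzero. Hence every singular solution over $P$ is a limit of nonsingular ones.

By Theorem \ref{main}(b), for every sufficiently large fixed $n$ and every $\alpha<\beta-\frac12$, the first $n$ cosine coefficients of all real solutions of \eqref{bvp} are approximated with $L^1$ error $O(K^{-\alpha})$. Under (D) they are also learned at this rate. No information about the types of its bifurcations is needed.

\section{Conclusion}
We have shown that dimension-independent rates persist across the bifurcations of versal analytic systems. Up to an arbitrarily small loss, the optimal $L^q$ exponent is $(\beta-\frac12)\theta(q)$, both for the network size and for the number of samples. The mean square error and the error in the number of solutions have the exponent $\beta-\frac12$ known for problems without bifurcations. Data from a shrinking neighborhood of the singular solutions are not needed.

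The results have several limits. The constants depend on the system and on $n$, and are not explicit. The networks are constructed from a linear regression, and we do not show that gradient training finds them. A pitchfork whose symmetry is not broken by any parameter is not regular, and would need an equivariant form of Theorems \ref{sens} and \ref{learn}. Other directions are data with noise of fixed variance and data taken only from stable branches.

\end{document}
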